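# A SHORT CONVERGENCE PROOF FOR A PROXIMAL SPLIT FEASIBILITY ALGORITHM

Claude

*Autonomous unpublished manuscript*

*We give a short proof of the strong convergence theorem of Yao, Postolache, Qin and Yao for the proximal split feasibility problem in real Hilbert spaces. We keep their parameter conditions and the consistency assumption used in their proof: some minimizer of the first function is mapped to a minimizer of the second. One penalty inequality replaces both the boundedness argument and the analysis of subsequences of the iterates. An example shows that solvability of the associated minimization problem cannot replace the consistency assumption.*

**Keywords:** proximal split feasibility problem, Halpern iteration, penalty inequality, strong convergence.

**MSC2010:** 47H09, 47J25, 65K10.

## 1. Introduction

Throughout, $\mathcal A\colon\mathcal H_1\to\mathcal H_2$ is a bounded linear operator between real Hilbert spaces and $\lambda>0$. The functions $\varphi\colon\mathcal H_1\to\mathbb R\cup\{+\infty\}$ and $\psi\colon\mathcal H_2\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous. Write
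$$\psi_\lambda(y)=\min_{v\in\mathcal H_2}\Big\{\psi(v)+\frac1{2\lambda}\|v-y\|^2\Big\}$$
for the Moreau envelope and $\operatorname{prox}_{\lambda\psi}(y)$ for the unique minimizer, and similarly for $\varphi$. The proximal split feasibility problem is usually posed as
$$\min_{x\in\mathcal H_1}\{\varphi(x)+\psi_\lambda(\mathcal Ax)\}.\tag{1}$$
We call it *consistent* if
$$\Gamma:=\{x\in\operatorname{argmin}\varphi:\ \mathcal Ax\in\operatorname{argmin}\psi\}\neq\emptyset.\tag{2}$$
In that case $\Gamma$ is the solution set of (1). Indeed, $\psi_\lambda\ge\min\psi$, with equality exactly on $\operatorname{argmin}\psi$. So the objective in (1) is at least $\min\varphi+\min\psi$, with equality exactly on $\Gamma$.

For the indicator functions of nonempty closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$, one has $\Gamma=C\cap\mathcal A^{-1}(Q)$. This is the split feasibility problem of Censor and Elfving [4].

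López et al. [11] solved the latter problem with step sizes that do not require $\|\mathcal A\|$, and Moudafi and Thakur [13] extended this approach to (1). Strongly convergent methods with an anchor point, in the manner of Halpern [8], were given by Shehu and Iyiola [15] and by Yao, Postolache, Qin and Yao [17]. Our subject is the main result of the last paper, [17, Theorem 3.1].

**Remark 1.1.** In [17], $\Gamma$ is introduced as the solution set of (1) and assumed nonempty. However, Remark 3.1 there and the proof of the theorem use that its points satisfy the two conditions in (2). Thus (2) is the hypothesis under which the theorem is to be read. If (1) is merely solvable, the statement is false; see Example 3.1.

The proof in [17] first bounds the iterates and derives a recursion $\delta_{n+1}\le(1-a_n)\delta_n+a_n\sigma_n$, in which $\sigma_n$ depends on the $n$th iterate. It shows by contradiction that $\limsup\sigma_n$ is finite, analyses a subsequence attaining this upper limit, and concludes with Xu's lemma [16]. The usual alternatives are Maingé's two-case argument [12] and the sequence lemmas of Saejung and Yotkaew [14] and He and Yang [9]; see [1, Lemma 3.1] for a recent variant. These also require the analysis of special subsequences of the iterates.

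The purpose of this note is to remove these steps. We use weak compactness once, to prove an inequality valid at every point of $\mathcal H_1$ (Lemma 2.1). Its error term is cancelled by the descent term of the algorithm, which leaves a linear recursion that can be iterated directly.

The closest precedent known to us is the continuous-time argument of Cominetti, Peypouquet and Sorin [5] for Tikhonov-regularized subgradient flows. There too the error is controlled by a regularized problem that does not involve the trajectory. Lemma 2.1 expresses the classical convergence of optimal values in the penalty method [7], in the form familiar from Ehrling's lemma, and its proof includes a version of Browder's demiclosedness argument [3]. Related $\varepsilon$–$\delta$ statements about projections and almost fixed points appear in proof mining [6, 10]. The descent estimate for the step size is the one in [11, 17]. Our contribution is the combination of these ideas into a direct proof.

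## 2. Preliminaries

Put $U=I-\operatorname{prox}_{\lambda\varphi}$ and $V=I-\operatorname{prox}_{\lambda\psi}$. We use two textbook facts [2, Section 12.4]. First, the zeros of $U$ and $V$ are the minimizers of $\varphi$ and $\psi$, respectively. Second, both maps are firmly nonexpansive:
$$\langle Tx-Ty,x-y\rangle\ge\|Tx-Ty\|^2\quad\text{for all }x,y\text{ and }T\in\{U,V\}.$$
Define
$$\theta(x)=\mathcal A^*V\mathcal Ax+Ux,\qquad f(x)=\tfrac12\|V\mathcal Ax\|^2+\tfrac12\|Ux\|^2,\qquad L=1+\|\mathcal A\|^2.$$
In the notation of [17], $f=h+l$. The set $\Gamma$ is closed and convex, and it is the zero set of $f$. Firm nonexpansiveness and the Cauchy–Schwarz inequality give, respectively,
$$\langle\theta(x)-\theta(y),x-y\rangle\ge\|V\mathcal Ax-V\mathcal Ay\|^2+\|Ux-Uy\|^2,\tag{3}$$
$$\|\theta(x)\|^2\le2Lf(x).\tag{4}$$
We also use the identity
$$\|tp+(1-t)q\|^2=t\|p\|^2+(1-t)\|q\|^2-t(1-t)\|p-q\|^2.\tag{5}$$

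The following lemma says that a point with small residual $f$ cannot be much closer to a given point $u$ than $\Gamma$ is.

**Lemma 2.1.** *Assume (2), let $u\in\mathcal H_1$, and put $R=\operatorname{dist}(u,\Gamma)$. For every $\varepsilon>0$ there is $M>0$ such that*
$$R^2\le\|u-x\|^2+\varepsilon+Mf(x)\qquad\text{for all }x\in\mathcal H_1.$$

*Proof.* Otherwise, for some $\varepsilon>0$ there are points $w_k$, $k\ge1$, with
$$\|u-w_k\|^2+kf(w_k)<R^2-\varepsilon.$$
Then $\{w_k\}$ is bounded and $f(w_k)\to0$, so $Uw_k$, $V\mathcal Aw_k$ and $\theta(w_k)$ tend to $0$ in norm. Pass to a subsequence converging weakly to some $w$, and take $x=w_k$, $y=w$ in (3). The left side tends to $0$ and the right side to $2f(w)$, so $w\in\Gamma$. But weak lower semicontinuity of the norm gives $\|u-w\|^2\le R^2-\varepsilon$, a contradiction. $\square$

## 3. Main results

We now state the algorithm of [17] in the notation above.

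**Algorithm 3.1.**

1. Choose $u,x_1\in\mathcal H_1$.
2. Given $x_n$, put $\tau_n=\rho_nf(x_n)/\|\theta(x_n)\|^2$ if $\theta(x_n)\ne0$, and $\tau_n=0$ otherwise.
3. Compute
$$y_n=\alpha_nu+(1-\alpha_n)x_n,\qquad z_n=x_n-\tau_n\theta(x_n),\qquad x_{n+1}=(1-\beta_n)y_n+\beta_nz_n.$$

**Remark 3.1.** Taking $y=z\in\Gamma$ in (3) gives
$$\langle\theta(x),x-z\rangle\ge2f(x).\tag{6}$$
Hence, under (2), $\theta(x_n)=0$ implies $f(x_n)=0$, that is, $x_n\in\Gamma$. The algorithm in [17] stops at such a point, whereas we let it continue. Every infinite sequence generated in [17] is therefore covered by the next theorem.

**Theorem 3.1** ([17, Theorem 3.1])**.** *Assume (2), and let*

*(i) $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(ii) $\{\beta_n\}\subset(0,1)$ and $0<\liminf\beta_n\le\limsup\beta_n<1$;*

*(iii) $\{\rho_n\}\subset(0,\infty)$ and $\liminf\rho_n(4-\rho_n)>0$.*

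*Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $z=\operatorname{proj}_\Gamma(u)$.*

*Proof.* Put
$$R=\|u-z\|,\qquad d_n=\|x_n-z\|^2,\qquad a_n=(1-\beta_n)\alpha_n,\qquad c_n=\frac{\rho_n(4-\rho_n)}{2L}.$$
Fix $\varepsilon>0$ and take $M$ from Lemma 2.1. By (i)–(iii), $\sum_na_n=\infty$, and there is $N$ such that
$$\rho_n<4,\qquad\alpha_nR^2\le\varepsilon,\qquad a_nM\le\beta_nc_n\qquad(n\ge N).$$

Let $n\ge N$. If $\theta(x_n)\ne0$, then (6) and (4) yield
$$\|z_n-z\|^2\le d_n-\rho_n(4-\rho_n)\frac{f(x_n)^2}{\|\theta(x_n)\|^2}\le d_n-c_nf(x_n).$$
The bound $\|z_n-z\|^2\le d_n-c_nf(x_n)$ also holds if $\theta(x_n)=0$, since then $z_n=x_n$ and $f(x_n)=0$. Next, (5) and Lemma 2.1 give
$$\begin{aligned}
\|y_n-z\|^2&=(1-\alpha_n)d_n+\alpha_n\big[\alpha_nR^2+(1-\alpha_n)(R^2-\|u-x_n\|^2)\big]\\
&\le(1-\alpha_n)d_n+\alpha_n\big[2\varepsilon+Mf(x_n)\big].
\end{aligned}$$
Averaging the two bounds and using convexity of $\|\cdot\|^2$, we obtain
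$$d_{n+1}\le(1-a_n)d_n+2\varepsilon a_n+(a_nM-\beta_nc_n)f(x_n).$$
The last term is nonpositive, so $d_{n+1}-2\varepsilon\le(1-a_n)(d_n-2\varepsilon)$. Iterating from $N$,
$$d_{n+1}\le2\varepsilon+d_N\prod_{k=N}^n(1-a_k).$$
The product tends to $0$ because $\sum_ka_k=\infty$. Thus $\limsup d_n\le2\varepsilon$ for every $\varepsilon>0$, and $x_n\to z$. $\square$

**Remark 3.2.** Conditions (ii) and (iii) serve only to choose $N$ and to ensure $\sum_na_n=\infty$. The same proof therefore works, under (2), for any $\alpha_n,\beta_n\in(0,1)$ and $\rho_n\in(0,4)$ with
$$\alpha_n\to0,\qquad\sum_n(1-\beta_n)\alpha_n=\infty,\qquad\frac{(1-\beta_n)\alpha_n}{\beta_n\rho_n(4-\rho_n)}\to0.$$

The proximity operator of an indicator function is the metric projection. Theorem 3.1 thus contains [17, Corollary 3.1].

**Corollary 3.1.** *Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be closed convex sets with $C\cap\mathcal A^{-1}(Q)\ne\emptyset$, and assume (i)–(iii). Then Algorithm 3.1 with $U=I-\operatorname{proj}_C$ and $V=I-\operatorname{proj}_Q$ converges strongly to $\operatorname{proj}_{C\cap\mathcal A^{-1}(Q)}(u)$.*

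We close with the example announced in Remark 1.1.

**Example 3.1.** Let $\mathcal H_1=\mathcal H_2=\mathbb R$ and $\mathcal A=I$, and let $\varphi$ and $\psi$ be the indicator functions of $\{1\}$ and $\{-1\}$. Problem (1) has the unique solution $1$, but (2) fails. Here $\theta(x)=2x$ and $f(x)=x^2+1$. With $u=0$, $\alpha_n=1/(n+1)$, $\beta_n=1/2$ and $\rho_n=2$, conditions (i)–(iii) hold and
$$x_{n+1}=\frac12\Big(\frac{n}{n+1}x_n-\frac1{x_n}\Big).$$
Take $x_1=\pi$. By induction every $x_n$ is transcendental, so $\theta(x_n)$ never vanishes. The sequence does not converge to $1$, since $x_n\to1$ would force $x_{n+1}\to0$.
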